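# Head–Dimension Tradeoffs in Transformers: Optimal Approximation Rates for Information Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

How to divide the model dimension of a Transformer among its heads is a basic design question. Yu et al. (2025) studied it for one attention layer with ALiBi and convolution targets $y_t=\sum_s\rho_sx_{t-s}$ with tokens in $\mathbb R^d$. They gave an upper bound made of compression, extraction and truncation errors. We prove two-sided bounds for $H$ heads of arbitrary dimensions $d_1,\dots,d_H$, in terms of the effective budget $\kappa=\sum_h\min(d_h,d)$. (i) With a fixed budget, the first $\lfloor\kappa/d\rfloor$ lags incur no error. Conversely, no network improves on the zero predictor for a delay longer than $(\kappa+H)/d$. This determines the minimax rate under polynomial tail bounds for every allocation. For heads of dimension at least $d$, our bound is also optimal for every nonincreasing profile of kernel norms, up to a constant and a logarithmic factor in the truncation point. (ii) For finite memory, Hankel ranks characterize the allocations with zero error. The characterization is exact without an embedding bias, and accurate to one dimension per head with it. The lower bounds allow arbitrary query and key matrices, exact real arithmetic and an arbitrary feed forward map.

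## 1 Introduction

Transformers [1] are the standard architecture for sequence modeling, and their cost makes it important to use parameters well. A multi-head attention layer splits a model dimension $D$ among its heads, so more heads means narrower heads. Approximation theory can say which splits are adequate before any training takes place.

Wang and E [2] obtained rates for extracting past tokens with the ALiBi encoding [3], using a number of heads exponential in the lag. Building on this, Yu et al. [4, Theorem 3.1] bounded the error for convolution targets at fixed $D$. They assign a separate group of heads to each lag. Narrow heads then cause a compression error, and small groups cause an extraction error. Both results are upper bounds, so they leave open whether these errors belong to the architecture or to the construction.

We consider two problems. (i) With a fixed allocation, how small can the error be? (ii) With a fixed target, which allocations lose nothing? Section 3 treats the first and Section 4 the second.

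Our contributions are the following:

- We remove the compression, extraction and concentration terms from the estimate of [4], and obtain a deterministic bound (Theorem 3.1(a)).
- We prove lower bounds for the full nonlinear model (Theorem 3.1(b)–(d) and Theorem 4.1). They give optimal rates and an allocation rule (Corollary 3.2). They also show that the explicit extraction estimate in [4] cannot hold in general.
- We characterize lossless allocations (Theorem 4.2). For equal heads and no embedding bias, the error vanishes exactly when $H$ is at least the memory length and $D$ is at least the Hankel rank (Corollary 4.3).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The symbol $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|u\|_{2,\infty}=\sup_s\|u_s\|_2$ for a sequence of vectors. The first coordinate vector is $e_1$. Logarithms are natural, and $\asymp$ hides absolute constants.

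## 2 Preliminaries

We use the single-layer architecture of [4] with ALiBi, the encoding for which its bound is derived.

**Input sequence.** An input is a sequence $X=(x_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ with $\|X\|_{2,\infty}\le B$, as in [2]. This includes zero-padded finite sequences.

**Embedding layer.** An *allocation* is a list $\mathbf d=(d_1,\dots,d_H)$ of positive integers with $D=\sum_hd_h\ge d$. Tokens are embedded as $x^{(0)}_t=W_Ex_t+b_E\in\mathbb R^D$.

**Transformer layer.** Head $h$ has matrices $W_Q^{(h)},W_K^{(h)},W_V^{(h)}\in\mathbb R^{d_h\times D}$ and a learnable slope $p_h>0$. With $\lambda_h=e^{-p_h}$, its output is

$$
\mathrm{Attn}^{(h)}_t=\frac{\sum_{s\ge0}\lambda_h^s\,e^{\langle W_Q^{(h)}x^{(0)}_t,\,W_K^{(h)}x^{(0)}_{t-s}\rangle}\,W_V^{(h)}x^{(0)}_{t-s}}{\sum_{s\ge0}\lambda_h^s\,e^{\langle W_Q^{(h)}x^{(0)}_t,\,W_K^{(h)}x^{(0)}_{t-s}\rangle}} .
$$

**Feed forward network.** With $W_O\in\mathbb R^{D\times D}$ and a two-layer ReLU network FFN of any width, the output is

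$$
\mathrm T_t(X)=\mathrm{FFN}\Big(x_t^{(0)}+W_O\,\mathrm{Concat}\big(\mathrm{Attn}^{(h)}_t\big)_{h\in[H]}\Big).
$$

We call a Transformer *plain* if $b_E=0$, all query and key matrices vanish, and FFN is linear. All our upper bounds use plain Transformers. All our lower bounds remain true when FFN is an arbitrary function.

## 3 Optimal Performance with Fixed Parameter Budget

In this section we answer problem (i). Section 3.1 states the bounds, and Section 3.2 compares them with [4] and gives examples.

### 3.1 Parameter Trade-offs in Information Extraction

**Linear sequence modeling.** The target is $y_t=\sum_{s\ge0}\rho_sx_{t-s}$, where $\rho_s\in\mathbb R^{d\times d}$ and $\sum_s\|\rho_s\|_2<\infty$. Its approximation error is

$$
\mathcal E_{\mathbf d}(\rho)=\inf_{\mathrm T}\ \sup_{X,\,t}\ \|y_t-\mathrm T_t(X)\|_2 ,
$$

where $\mathrm T$ ranges over all Transformers with allocation $\mathbf d$. The network is chosen before the input, as in the construction of [4]. We write $\mathcal E^0_{\mathbf d}(\rho)$ for the infimum restricted to $b_E=0$, so $\mathcal E_{\mathbf d}\le\mathcal E^0_{\mathbf d}$. Define

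$$
\kappa=\sum_{h=1}^H\min(d_h,d),\qquad M=\Big\lfloor\frac\kappa d\Big\rfloor,\qquad M^+=\Big\lfloor\frac{\kappa+H}d\Big\rfloor .
$$

Note that $\kappa\ge d$ and $\kappa\ge H$.

**Theorem 3.1.** *Let $\mathbf d$ be any allocation.*

*(a) Every kernel satisfies*

$$
\mathcal E_{\mathbf d}(\rho)\le\mathcal E^0_{\mathbf d}(\rho)\le B\sum_{s>M}\|\rho_s\|_2 . \tag{1}
$$

*(b) For the delay $y_t=a\,x_{t-T}$ with $a\ge0$, we have $\mathcal E_{\mathbf d}=aB$ if $T>M^+$, and $\mathcal E^0_{\mathbf d}=aB$ if $T>M$.*

*(c) For every summable profile $a_1\ge a_2\ge\dots\ge0$ and every integer $m\ge4H$, some kernel with $\|\rho_s\|_2\le a_s$ for all $s\ge1$ satisfies*

$$
\mathcal E_{\mathbf d}(\rho)\ge B\Big(1-30\sqrt{\tfrac{H\log m}{m}}\Big)\sum_{s\ge m}a_s .
$$

*(d) For any summable $a_s\ge0$, the kernel $\rho_s=(-1)^sa_sI_d$ satisfies $\mathcal E^0_{\mathbf d}(\rho)\ge B\sum_{s>H}a_s$.*

The proof is in Appendix C. It has three main ideas:

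1. Heads can be shared between lags. As the $\lambda_h$ merge at zero, combinations of heads approach any kernel supported on the first $M$ lags.
2. Once the query is fixed, each head sees the past only through a numerator and a denominator. Two opposite pasts can agree on all these statistics, and they still agree after any shift in time.
3. For (c), we need two indistinguishable pasts whose difference follows a prescribed sign pattern. A counting argument makes their statistics nearly equal. Then $2H$ reserved tokens cancel the remainder exactly.

Part (b) shows that (1) is optimal term by term outside the window $M<s\le M^+$. Indeed, any bound of the form $B\sum_sw_s\|\rho_s\|_2$ that holds for all kernels needs $w_s\ge1$ for $s>M^+$. The window is empty if $d$ divides $\kappa$ and $H<d$.

Parts (c) and (d) show that the errors from different lags add up. Suppose all $d_h\ge d$, so that $M=H$. Then, for an absolute constant $C$ and every nonincreasing summable profile,

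$$
\frac B2\sum_{s>CH\log(2H)}a_s\ \le\ \sup_{\|\rho_s\|_2\le a_s}\mathcal E_{\mathbf d}(\rho)\ \le\ \sup_{\|\rho_s\|_2\le a_s}\mathcal E^0_{\mathbf d}(\rho)\ =\ B\sum_{s>H}a_s .
$$

**Corollary 3.2 (Optimal parameter allocation).** *Let $\tau_0\ge\tau_1\ge\dots\ge0$. Let $\mathcal K_\tau$ consist of the kernels with $\sum_{s>m}\|\rho_s\|_2\le\tau_m$ for all $m\ge0$. Then*

$$
B\tau_{M^+}\le\sup_{\rho\in\mathcal K_\tau}\mathcal E_{\mathbf d}(\rho)\le\sup_{\rho\in\mathcal K_\tau}\mathcal E^0_{\mathbf d}(\rho)=B\tau_M .
$$

*In particular, for $\tau_m=(1+m)^{-\alpha}$ with $\alpha>0$,*

$$
3^{-\alpha}B\,(d/\kappa)^\alpha\le\sup_{\rho\in\mathcal K_\tau}\mathcal E_{\mathbf d}(\rho)\le B\,(d/\kappa)^\alpha .
$$

For equal heads, $\kappa/d=\min(H,D/d)$. The minimax rate therefore improves with $H$ until the head dimension falls to $d$, and is flat afterwards. Every allocation with $\max_hd_h\le d$ attains the optimal rate.

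### 3.2 Comparison and Examples

**Comparison with the earlier estimate.** Yu et al. use $G$ groups, where group $m$ has $H_m$ heads of dimension $r_m$. Their bound, stated with probability $1-\delta$, is $B\sum_{m\ge1}w_m\|\rho_m\|_2$. Here $w_m=1$ for $m>G$, and

$$
w_m=\sqrt{(1-r_m/d)_+}+\frac{1.3\,e^{0.02m}}{H_m}+C\sqrt{\frac{\log(2G/\delta)}d}\qquad(m\le G). \tag{2}
$$

Suppose the norms $\|\rho_m\|_2$ are nonincreasing, the ordering suggested in [4]. Then (1) is at most their bound for every allocation. To see this, note that $(1-w_m)_+=0$ if $H_m=1$, and that $(1-w_m)_+\le\min(r_m,d)/d$ always. Hence $\sum_m(1-w_m)_+\le\kappa/(2d)\le M$. Each term is at most $1$, so

$$
\sum_{m\ge1}(1-w_m)_+\|\rho_m\|_2\le\sum_{m=1}^M\|\rho_m\|_2 ,
$$

which gives the claim.

Without monotonicity, the estimate behind (2) can fail. Take $y_t=x_{t-10}$ and $d\ge4$. Let $H_m=r_m=1$ for $m<10$, and $H_{10}=4$, $r_{10}=d$. The relevant token is not projected, so the argument of [4] would give a uniform error of at most $1.3e^{0.2}B/4<0.4B$. But $\kappa+H=4d+22<10d$, so the error is exactly $B$ by Theorem 3.1(b).

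The step that fails is the constant $1.3$ in [4, Lemma C.1]. The theorem of [2] has an unspecified constant and is not contradicted. The example also shows that lags cannot be reordered without changing the error.

**Example I: N-gram.** For $y_t=x_{t-1}+\dots+x_{t-L}$, the error is zero if $L\le M$. Appendix E shows that

$$
\frac B2\Big\lfloor\frac L{M^++1}\Big\rfloor\le\mathcal E_{\mathbf d}(\rho)\le\frac{CBL}M \tag{3}
$$

for an absolute constant $C$. Thus $\mathcal E_{\mathbf d}(\rho)\asymp BLd/\kappa$ whenever $L>M^+$. In the example of [4], $L=4$, $d=8$ and $D=256$. With equal heads, the error is zero for every $H\ge4$ and at least $B/2$ for $H<4$.

**Example II: Power-law memory.** Let $\|\rho_s\|_2\le s^{-\alpha}$ with $\alpha>1$, and let all heads have dimension $d$. The worst-case error lies between $B(H\log2H)^{1-\alpha}$ and $BH^{1-\alpha}$, up to constants depending on $\alpha$.

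**Nonlinear sequence modeling.** Every continuous target $y_t=f(x_t,\dots,x_{t-M+1})$ has approximation error zero (Appendix E). So $T+1$ heads of dimension $d$ suffice for all continuous targets with lags up to $T$, at every accuracy. By Theorem 3.1(b), at least $Td/(d+1)$ heads are necessary.

## 4 Smallest Budgets with Lossless Performance

We now turn to problem (ii). The answer depends on the Hankel operator of the target, which maps a finitely supported past $u=(u_s)_{s\ge1}$ to its later outputs:

$$
(\Gamma_\rho u)_k=\sum_{s\ge1}\rho_{s+k}u_s,\qquad k\ge0 .
$$

For $j\in[d]$, let

$$
\kappa_j=\sum_{h=1}^H\min(d_h,j),\qquad
\nu_j(\rho)=\max_{\dim U=j}\ \dim\{\Gamma_\rho u:\ u_s\in U\text{ for all }s\},
$$

where $U$ ranges over subspaces of $\mathbb R^d$. Thus $\kappa_1=H$, $\kappa_d=\kappa$ and $\nu_d=\operatorname{rank}\Gamma_\rho$.

**Theorem 4.1 (Lower bound for each target).** *Let $U\subset\mathbb R^d$ have dimension $j$. Let $\mathcal W$ be a finite-dimensional linear space of finitely supported $U$-valued pasts, with $\dim\mathcal W>\kappa_j+H$. Then*

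$$
\mathcal E_{\mathbf d}(\rho)\ge B\min_{u\in\mathcal W,\ \|u\|_{2,\infty}=1}\|\Gamma_\rho u\|_{2,\infty}.
$$

*The same bound holds for $\mathcal E^0_{\mathbf d}$ as soon as $\dim\mathcal W>\kappa_j$.*

**Theorem 4.2 (Lossless allocations).** *Let $\rho$ have finite support. Then*

$$
\mathcal E^0_{\mathbf d}(\rho)=0\iff\nu_j(\rho)\le\kappa_j\ \text{ for all }j\in[d].
$$

*These inequalities imply $\mathcal E_{\mathbf d}(\rho)=0$. Conversely, $\mathcal E_{\mathbf d}(\rho)=0$ implies $\nu_j(\rho)\le\kappa_j+H$ for all $j\in[d]$.*

**Corollary 4.3 (Equal heads).** *Let $L\ge1$ be the last lag with $\rho_L\ne0$, and let all heads have dimension $D/H$. Then $\mathcal E^0_{\mathbf d}(\rho)=0$ if and only if*

$$
H\ge L\quad\text{and}\quad D\ge\operatorname{rank}\Gamma_\rho .
$$

*With an embedding bias, these conditions remain sufficient, while $2H\ge L$ and $D+H\ge\operatorname{rank}\Gamma_\rho$ are necessary.*

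The proofs are in Appendix D. The corollary separates the two resources: the head count pays for the length of the memory, and the model dimension pays for its rank. For instance, if $\rho_T$ has rank $r$, then $y_t=\rho_Tx_{t-T}$ has zero error once $H\ge T$ and $D\ge\max(d,Tr)$.

## 5 Conclusion and Limitations

For convolution targets, the minimax rate of an ALiBi layer under polynomial tail bounds is set by $\sum_h\min(d_h,d)$. Lossless allocations are governed by Hankel ranks. Dot products and nonlinear readouts can change these thresholds by at most one dimension per head.

Three gaps remain. With an embedding bias, we do not settle the lags $M<T\le M^+$. Theorem 3.1(c) loses a logarithm. Parts (c) and (d) depend on $H$ rather than $M$, so they are weaker for heads much narrower than $d$.

Our lower bounds concern uniform error, one layer and ALiBi. As in [4], weights are unrestricted, and those in our construction grow as the $\lambda_h$ merge. The results therefore do not rule out trade-offs caused by finite precision or by training.

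# Appendix

## A Related Works

**Approximation by attention.** The closest works are [2, 4]. Cordonnier et al. [5] express a convolution with one head per position, using encodings that can peak at any offset. De Feo [6] recovers a sequence of fixed length $n$ from $n\lceil d/t\rceil$ heads of dimension $t$, by inverting their mixing under absolute positional encodings. Our construction also unmixes heads. It uses only ALiBi, is uniform in the sequence length, and treats unequal heads within the budget $D=\sum_hd_h$. The lower bounds of [7, 8] concern the number of parameters needed for retrieval, whereas ours hold for feed forward networks of any size.

**Linear recurrences.** A plain Transformer is a diagonal linear recurrence. It is known that $M$ modes can store $M$ scalar inputs [9, 10]. François et al. [10] bound the mean squared error of linear recurrences on delays. Ran-Milo et al. [11] show that real modes need exponentially large weights or dimension on delays. Theorem 4.2 combines the classical shift realization [12] with the flow argument for the Gale–Ryser theorem [13]. Its inequalities are a form of the dominance order familiar from nilpotent matrices.

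**Lower bound methods.** The use of the Borsuk–Ulam theorem for nonlinear widths is classical [14]. It has been applied to set functions [15] and to attention states [16]. Splitting a head into numerator and denominator is standard in communication lower bounds [17], which assume finite precision. The pigeonhole step of Lemma B.5 follows the idea of partial coloring [18]. Lemma B.4 is a quantitative relative of results on interiors of sums of continua [19], and it is what allows exact real arithmetic in Theorem 3.1(c).

## B Lemmas used in Proofs

We first collect the classical results that we use.

**Lemma B.1.**

1. *(Borsuk–Ulam.) A continuous map from a centered sphere in a finite-dimensional normed space to a linear space of smaller dimension takes equal values at some pair $u,-u$.*
2. *([20].) A real function $\sum_ip_i(\xi)e^{\beta_i\xi}$, with real $\beta_i$ and polynomials $p_i$ of degree less than $n_i$, vanishes identically or has at most $\sum_in_i-1$ real zeros.*
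3. *(Warren's bound, in the form of [21].) A list of $r\ge n$ real polynomials of degree at most $k$ in $n$ variables has at most $(8ekr/n)^n$ sign patterns in $\{-,0,+\}^r$.*
4. *([22, Proposition 2.1.1].) For uniform $\sigma\in\{\pm1\}^m$ and nonempty $Y\subset\{\pm1\}^m$, the Hamming distance satisfies $\Pr[\operatorname{dist}(\sigma,Y)\ge t]\le e^{-t^2/m}/\Pr[\sigma\in Y]$.*
5. *(Jackson's theorem in $L^1$ [23].) A function $f$ of bounded variation on $[0,1]$ is within $C\operatorname{Var}(f)/g$ in $L^1$ of a polynomial of degree less than $g$, for every integer $g\ge1$.*

The next lemma realizes exponential kernels without spending extra dimensions on the current token. We allow an output dimension $c\le D$ for later use.

**Lemma B.2 (Realization).** *Let $\lambda_h\in(0,1)$, and let $A_h\in\mathbb R^{c\times d}$ have rank at most $d_h$. Let $\rho_0$ be arbitrary, and $\rho_s=\sum_h\lambda_h^{s-1}A_h$ for $s\ge1$. Then plain Transformers approximate this target uniformly to any accuracy.*

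*Proof.* Factor $A_h=R_hV_h$ with $R_h\in\mathbb R^{c\times d_h}$ and $V_h\in\mathbb R^{d_h\times d}$. Put $R=(R_1,\dots,R_H)$, stack the $V_h$ into $V\in\mathbb R^{D\times d}$, and let $\Lambda=\operatorname{diag}(\lambda_hI_{d_h})$.

A small change of $R$ changes the target by a uniformly small amount. Since $c\le D$, we may therefore assume that $R$ has a right inverse $R^+$. Since $d\le D$, there are arbitrarily small $E$ for which

$$
W_E=R^+\rho_0-\Lambda^{-1}V+E
$$

has a left inverse $W_E^+$. Set $W_V^{(h)}=V_hW_E^+/(\lambda_h(1-\lambda_h))$, $W_O=I_D$ and $\mathrm{FFN}(z)=Rz$. Head $h$ then outputs $\sum_{s\ge0}\lambda_h^{s-1}V_hx_{t-s}$, and

$$
\mathrm T_t(X)=(\rho_0+RE)x_t+\sum_{s\ge1}R\Lambda^{s-1}Vx_{t-s}=y_t+REx_t .\qquad\square
$$

All lower bounds start from the following observation.

**Lemma B.3 (Statistics of the past).** *For each Transformer there are $k_h\in\mathbb R^d$ and $V_h\in\mathbb R^{d_h\times d}$, with $k_h=0$ if $b_E=0$, that have the following property. Define*

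$$
F_h(u)=\sum_{s\ge1}\lambda_h^se^{k_h^\top u_s}V_hu_s,\qquad Z_h(u)=\sum_{s\ge1}\lambda_h^s\big(e^{k_h^\top u_s}-1\big).
$$

*If two pasts $u,u'$ bounded by $B$ agree on every $F_h$ and $Z_h$, then the uniform error is at least $\frac12\|\sum_{s\ge1}\rho_s(u_s-u_s')\|_2$.*

*Proof.* Take $x_t=0$ and $x_{t-s}=u_s$. Let $V_h=W_V^{(h)}W_E$ and $k_h=(W_K^{(h)}W_E)^\top W_Q^{(h)}b_E$. The constant part of the logits cancels, so

$$
\mathrm{Attn}^{(h)}_t=W_V^{(h)}b_E+\frac{F_h(u)}{(1-\lambda_h)^{-1}+Z_h(u)} .
$$

Thus FFN receives the same vector for $u$ and $u'$. Its output is at least half the distance between the two targets away from one of them. $\square$

The next lemma finds $n$ curves whose chords can exactly cancel any small combination of the end-to-end chords of the others.

**Lemma B.4 (Absorption).** *Let $\gamma_1,\dots,\gamma_m:[-1,1]\to\mathbb R^n$ be smooth. Suppose that, for all $s$ and all $\ell\in\mathbb R^n$, the function $\ell^\top\gamma_s'$ vanishes identically or has at most $n-1$ zeros. For $S\subset[m]$ with $|S|=n$, put*

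$$
w(S)=\int_{[-1,1]^S}\big|\det(\gamma_s'(\xi_s))_{s\in S}\big|\,d\xi .
$$

*Let $S$ maximize $w$, and assume $w(S)>0$. Put $v_s=\gamma_s(1)-\gamma_s(-1)$. If $z=\sum_{s\notin S}\theta_sv_s$ with $\|\theta\|_1<n^{-2}$, then there are $\xi,\xi'\in[-1,1]^S$ with*

$$
\sum_{s\in S}\gamma_s(\xi_s')=\sum_{s\in S}\gamma_s(\xi_s)+z .
$$

*Proof.* Let $\psi(\xi)=\sum_{i\in S}\gamma_i(\xi_i)$, with image $A$ and Jacobian determinant $\Delta$. Let $\Delta_i$ be this determinant with column $i$ replaced by $z$. The adjugate identity gives

$$
\Delta\,z=\sum_{i\in S}\Delta_i\,\gamma_i'(\xi_i).
$$

The function $\Delta_i$ does not depend on $\xi_i$. Write $\xi_{-i}$ for the other variables. Since $v_s=\int\gamma_s'$, the maximality of $S$ gives

$$
\int|\Delta_i|\,d\xi_{-i}\le\sum_{s\notin S}|\theta_s|\,w\big((S\setminus\{i\})\cup\{s\}\big)\le\|\theta\|_1w(S). \tag{4}
$$

Suppose that the compact sets $A$ and $A+z$ are disjoint. Choose a smooth $g:\mathbb R^n\to[0,1]$ equal to $0$ on $A$ and to $1$ on $A+z$. Set

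$$
\Psi(\tau)=\int g(\psi+\tau z)\,|\Delta|\,d\xi ,
$$

so that $\Psi(1)-\Psi(0)=w(S)$. By the adjugate identity,

$$
\Psi'(\tau)=\sum_{i\in S}\int\Delta_i\left(\int_{-1}^1\operatorname{sgn}(\Delta)\,\frac{\partial}{\partial\xi_i}\big[g(\psi+\tau z)\big]\,d\xi_i\right)d\xi_{-i}.
$$

For fixed $\xi_{-i}$, the function $\Delta$ has the form $\ell^\top\gamma_i'(\xi_i)$. If it vanishes identically, the inner integral is zero. Otherwise its zeros cut $[-1,1]$ into at most $n$ intervals, each contributing at most $1$ in absolute value. With (4), we get $|\Psi'|\le n^2\|\theta\|_1w(S)<w(S)$, a contradiction. $\square$

We now construct one sign pattern that works for all slopes and keys.

**Lemma B.5 (Exact collisions).** *Let $m\ge4H$. There is $\sigma\in\{\pm1\}^m$ with the following property. For all $\lambda\in(0,1)^H$ and $\beta\in\mathbb R^H$, there are $\xi,\xi'\in[-1,1]^m$ such that*

$$
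\sum_{s=1}^m\lambda_h^se^{\beta_h\xi_s}\,(1,\xi_s)=\sum_{s=1}^m\lambda_h^se^{\beta_h\xi'_s}\,(1,\xi'_s)\qquad(h\in[H]), \tag{5}
$$

$$
\frac12\sum_{s=1}^m\sigma_s(\xi_s-\xi_s')\ge m-30\sqrt{Hm\log m}. \tag{6}
$$

*Proof.* Put $n=2H$ and $K=m^4$, so $m\ge2n\ge4$.

**Step 1: A small family of integer matrices.** Let $\omega\in(0,1)^n$ have distinct coordinates, and put $\ell_s=(\omega_1^s,\dots,\omega_n^s)$. Any $n$ of the vectors $\ell_s$ are independent, by Lemma B.1(2).

Given an $n$-set $S\subset[m]$, choose an $n$-set $I\subset[m]\setminus S$ maximizing $|\det(\ell_i)_{i\in I}|$. By Cramer's rule,

$$
\ell_s=\sum_{i\in I}c_{is}\ell_i,\qquad|c_{is}|\le1\qquad(s\notin S).
$$

Define an $n\times m$ integer matrix $Q=Q(\omega,S)$, with rows indexed by $I$ in increasing order. Its entries are $Q_{is}=\lfloor Kc_{is}\rfloor$ for $s\notin S$, and $Q_{is}=0$ for $s\in S$.

For fixed $S$ and $I$, we have $c_{is}=P_{is}(\omega)/P(\omega)$ with polynomials of degree at most $nm$. The matrix $Q$ is determined by the signs of $P$ and of $KP_{is}-lP$ for integers $|l|\le K$. There are at most $nm(2K+1)+1\le m^7$ such polynomials. By Lemma B.1(3), they have at most $(8em^8)^n\le m^{11n}$ sign patterns. There are at most $m^{2n}$ pairs $(S,I)$, so at most $m^{13n}$ matrices $Q$ occur in total.

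**Step 2: Choice of $\sigma$.** For each $Q$, the map $b\mapsto Qb$ takes at most $(2m^5+1)^n\le m^{6n}$ values on $\{\pm1\}^m$. Fix a fiber $Y_Q$ of density at least $m^{-6n}$.

Let $t=\sqrt{20nm\log m}$, and draw $\sigma$ uniformly. By Lemma B.1(4), the probability that $\sigma$ or $-\sigma$ is at distance at least $t$ from some $Y_Q$ is at most

$$
2m^{13n}m^{6n}m^{-20n}<1 .
$$

Fix $\sigma$ such that both $\sigma$ and $-\sigma$ are within distance $t$ of every $Y_Q$.

**Step 3: Exact cancellation.** Take $\omega$ as in Step 1, and take nonzero $\beta_1,\dots,\beta_H$. Define

$$
g_{2h-1}(\xi)=e^{\beta_h\xi},\qquad g_{2h}(\xi)=\xi e^{\beta_h\xi},\qquad\gamma_s(\xi)=\big(\omega_i^sg_i(\xi)\big)_{i\in[n]} .
$$

These curves satisfy the zero condition of Lemma B.4, by Lemma B.1(2). Every $g_i'(0)$ is nonzero, so the determinant defining $w$ is nonzero at the origin and $w>0$. Let $S$ maximize $w$, and let $Q=Q(\omega,S)$, with its set $I$.

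Choose $b,b'\in Y_Q$ within distance $t$ of $\sigma$ and $-\sigma$, respectively. Put $q=(b-b')/2\in\{0,\pm1\}^m$, so that $Qq=0$. Each $v_s$ is obtained from $\ell_s$ by the same diagonal matrix. Hence

$$
z:=\sum_{s\notin S}\big(\gamma_s(b_s)-\gamma_s(b_s')\big)=\sum_{s\notin S}q_sv_s=\sum_{i\in I}\theta_iv_i,
\qquad
\theta_i=\sum_{s\notin S}\Big(c_{is}-\frac{Q_{is}}K\Big)q_s .
$$

We have $\|\theta\|_1\le nm/K<n^{-2}$. Take $\xi,\xi'$ on $S$ from Lemma B.4, and extend them by $b,b'$ outside $S$. Then

$$
\sum_{s=1}^m\gamma_s(\xi_s)=\sum_{s=1}^m\gamma_s(\xi_s'). \tag{7}
$$

The quantity $\sigma_s(\xi_s-\xi_s')/2$ is always at least $-1$, and it equals $1$ for all but at most $2t+n$ indices. Its sum is therefore at least $m-4t-2n$. This gives (6), because $4t\le26\sqrt{Hm\log m}$ and $2n\le2\sqrt{Hm\log m}$.

**Step 4: Passage to the limit.** Given $\lambda$ and $\beta$, take parameters as in Step 3 with $\omega_{2h-1},\omega_{2h}\to\lambda_h$ and with exponents tending to $\beta$. A subsequence of the pairs $(\xi,\xi')$ converges in the compact cube. Inequality (6) persists, and (7) becomes (5). $\square$

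## C Proof of Theorem 3.1 and Corollary 3.2

Parts (a) and (b) use Theorems 4.1 and 4.2. Their proofs in Appendix D do not use Theorem 3.1.

**Part (a).** Let $\hat\rho$ be $\rho$ truncated after lag $M$. Then $\Gamma_{\hat\rho}u$ depends only on $u_1,\dots,u_M$, so $\nu_j(\hat\rho)\le jM$. For $j\in[d]$ we have $\min(d_h,j)\ge\frac jd\min(d_h,d)$, and hence $\kappa_j\ge j\kappa/d\ge jM$. Theorem 4.2 gives $\mathcal E^0_{\mathbf d}(\hat\rho)=0$. The two targets differ by at most $B\sum_{s>M}\|\rho_s\|_2$.

**Part (b).** The zero predictor has error $aB$. For the lower bound, let $\mathcal W$ consist of all pasts supported on $[T]$. Then $(\Gamma_\rho u)_k=a\,u_{T-k}$ for $0\le k<T$, so $\|\Gamma_\rho u\|_{2,\infty}=a\|u\|_{2,\infty}$. The dimension $dT$ of $\mathcal W$ exceeds $\kappa+H$ if $T>M^+$, and exceeds $\kappa$ if $T>M$. Apply Theorem 4.1 with $j=d$.

**Part (c).** We may assume that the right side of (6) is positive. Take $\sigma$ from Lemma B.5. Set $\rho_0=0$ and

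$$
\rho_{(j-1)m+i}=a_{jm}\,\sigma_iI_d\qquad(j\ge1,\ i\in[m]).
$$

Then $\|\rho_s\|_2\le a_s$ by monotonicity. Given a Transformer, apply Lemma B.5 to its $\lambda_h$ and to $\beta_h=Bk_h^\top e_1$.

Let $u$ consist of $J$ consecutive copies of $(B\xi_1e_1,\dots,B\xi_me_1)$, followed by zeros. Define $u'$ from $\xi'$ in the same way. By (5), the statistics $F_h,Z_h$ agree for one copy. Repetition multiplies both by $\sum_{j=0}^{J-1}\lambda_h^{jm}$, so they agree for $u$ and $u'$. By Lemma B.3 and (6), the error is at least

$$
B\big(m-30\sqrt{Hm\log m}\big)\sum_{j=1}^Ja_{jm}.
$$

Let $J\to\infty$, and use $m\sum_{j\ge1}a_{jm}\ge\sum_{s\ge m}a_s$.

**Part (d).** Fix a Transformer with $b_E=0$, so all $k_h=0$. Write

$$
P(z)=\prod_{h=1}^H\frac{\lambda_h+z}{1+\lambda_h}=\sum_{i=0}^H\pi_iz^i,\qquad c_s=\sum_{i<s}\pi_i .
$$

The $\pi_i$ are nonnegative and sum to $1$. Thus $c_s\in[0,1]$, and $c_s=1$ for $s>H$. The series $\sum_{s\ge1}c_sz^s=zP(z)/(1-z)$ vanishes at every $z=-\lambda_h$. Hence all $F_h$ and $Z_h$ vanish on both pasts $u_s=\pm B(-1)^sc_se_1$. By Lemma B.3, the error is at least $B\sum_{s\ge1}a_sc_s\ge B\sum_{s>H}a_s$. $\square$

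**Proof of Corollary 3.2.** The upper bounds follow from (a). For each $m\ge0$, the delay $\tau_mx_{t-m-1}$ belongs to $\mathcal K_\tau$. Applying (b) with $m=M^+$ and with $m=M$ gives the lower bounds. For the last claim, use $1+M\ge\kappa/d$ and $1+M^+\le3\kappa/d$. $\square$

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Fix a Transformer. On $\mathcal W$, the statistic $F_h$ takes values in $V_hU$, which has dimension at most $\min(d_h,j)$. So $u\mapsto(F_h(u),Z_h(u))_{h\in[H]}$ is a continuous map into a space of dimension at most $\kappa_j+H$. By Lemma B.1(1), it takes equal values at $u$ and $-u$ for some $u\in\mathcal W$ with $\|u\|_{2,\infty}=B$.

Inserting $k$ zeros at the start of a past multiplies $F_h$ and $Z_h$ by $\lambda_h^k$. The shifted versions of $u$ and $-u$ therefore still agree on all statistics. Their targets are $\pm(\Gamma_\rho u)_k$. By Lemma B.3, the error is at least $\|(\Gamma_\rho u)_k\|_2$ for every $k\ge0$, which proves the bound.

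If $b_E=0$, every $Z_h$ vanishes, and the dimension drops to at most $\kappa_j$. $\square$

### D.2 Proof of Theorem 4.2

**Necessity.** Suppose $\nu_j>\kappa_j+H$. Choose $U$ attaining $\nu_j$, and a $\nu_j$-dimensional space $\mathcal W$ of finitely supported $U$-valued pasts on which $\Gamma_\rho$ is injective. The minimum in Theorem 4.1 is positive by compactness, so $\mathcal E_{\mathbf d}(\rho)>0$. In the same way, $\nu_j>\kappa_j$ gives $\mathcal E^0_{\mathbf d}(\rho)>0$.

For sufficiency, assume $\nu_j\le\kappa_j$ for all $j$. The argument works for any output dimension $c\le D$.

**Step 1: Shift realization.** Let $\mathcal S$ be the range of $\Gamma_\rho$, which is finite-dimensional. The left shift $N$ preserves $\mathcal S$ and is nilpotent on it. Put $Vx=(\rho_{k+1}x)_{k\ge0}$, and let $R$ be evaluation at $k=0$. Then

$$
\rho_s=RN^{s-1}V\quad(s\ge1),\qquad\Gamma_\rho u=\sum_{s\ge1}N^{s-1}Vu_s .
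$$

**Step 2: Sizes of the Jordan blocks.** Let $N$ have Jordan blocks of sizes $\mu_1\ge\dots\ge\mu_q$, generated by $g_1,\dots,g_q$. These generators form a basis of $\mathcal S/N\mathcal S$. Since $\mathcal S=V\mathbb R^d+N\mathcal S$, there are $x_i\in\mathbb R^d$ with $Vx_i\in g_i+N\mathcal S$. The $x_i$ are independent, so $q\le d$.

Fix $j\le q$. Put $U=\operatorname{span}(x_1,\dots,x_j)$ and $\mathcal R=\sum_{i\ge0}N^iVU$, so that $\dim\mathcal R\le\nu_j$. Let $\Pi$ project onto the sum $\mathcal S'$ of the first $j$ blocks, along the others. It commutes with $N$, and $\mathcal S'=\Pi\mathcal R+N\mathcal S'$. The space $\Pi\mathcal R$ is $N$-invariant and $N$ is nilpotent, so iteration gives $\mathcal S'=\Pi\mathcal R$. Therefore

$$
\mu_1+\dots+\mu_j\le\nu_j\le\kappa_j . \tag{8}
$$

**Step 3: Assigning heads to blocks.** Form a network with three kinds of edges:

- from the source to block $i$, with capacity $\mu_i$;
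- from each block to each head, with capacity $1$;
- from head $h$ to the sink, with capacity $d_h$.

A cut that leaves a set $J$ of blocks on the source side has capacity at least

$$
\sum_{i\notin J}\mu_i+\sum_h\min(d_h,|J|)\ge\sum_i\mu_i ,
$$

by (8). By the max-flow min-cut theorem, there is an integral flow of value $\sum_i\mu_i$. It assigns $\mu_i$ distinct heads to block $i$, and uses head $h$ at most $d_h$ times.

**Step 4: Merging the slopes.** Let $0<\eta<1/H$. On the diagonal of each Jordan block, place the numbers $\eta h$ for the heads $h$ assigned to it. Call the resulting matrix $N_\eta$. Each block is triangular with distinct diagonal entries, so $N_\eta$ is diagonalizable over $\mathbb R$. Its spectral projector $P_h$ for $\eta h$ has rank at most $d_h$. Thus

$$
RN_\eta^{s-1}V=\sum_h(\eta h)^{s-1}RP_hV
$$

is a kernel of the form in Lemma B.2.

Since $N^{\mu_1}=0$, we have $\|N_\eta^{\mu_1}\|_2\le\frac12$ for small $\eta$. The powers of $N_\eta$ therefore decay geometrically, uniformly in such $\eta$. By dominated convergence,

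$$
\sum_{s\ge1}\|RN_\eta^{s-1}V-\rho_s\|_2\to0\qquad(\eta\to0).
$$

Lemma B.2 now shows that plain Transformers approximate $\rho$ to any accuracy. If $\mathcal S=\{0\}$, that lemma applies directly. $\square$

### D.3 Proof of Corollary 4.3

If $\rho_Lx\ne0$, then $N^{L-1}Vx\ne0=N^LVx$, so $Vx,\dots,N^{L-1}Vx$ are independent. Also $\nu_j\le jL$ for all $j$. Hence $\nu_1=L$ and $\nu_j\le\min(jL,\nu_d)$.

For equal heads, $\kappa_j=\min(jH,D)$. So $H\ge L$ and $D\ge\nu_d$ imply all the inequalities of Theorem 4.2. The necessary conditions follow from its cases $j=1$ and $j=d$. $\square$

## E Results for N-gram and Nonlinear Targets

**Lower bound in (3).** Put $q=M^++1$ and $b=\lfloor L/q\rfloor$, and assume $b\ge1$. Let $\mathcal W$ consist of the pasts that are constant on each of the first $q$ blocks of length $b$, and zero afterwards. Its dimension is $qd>\kappa+H$.

The entries of $\Gamma_\rho u$ include all partial sums $u_1+\dots+u_i$ with $0\le i\le L$. If $\|u\|_{2,\infty}=1$, two of these sums differ by a vector of norm $b$. One of them has norm at least $b/2$, and Theorem 4.1 applies.

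**Upper bound in (3).** Greedily form groups of heads with $d\le\sum_{h\in\text{group}}\min(d_h,d)<2d$, until the remaining heads total less than $d$. The number $g\ge1$ of groups satisfies $2g+1>M$, so $g\ge M/3$.

Give all heads of group $i$ the slope $i/L$. The dimensions in a group total at least $d$, so any $d\times d$ matrix splits among its heads. Lemma B.2 therefore applies to

$$
\hat\rho_s=I_d\int_{s-1}^se^{-\tau/L}\,p(e^{-\tau/L})\,d\tau\qquad(s\ge1)
$$

for every polynomial $p$ of degree less than $g$. Substituting $v=e^{-\tau/L}$ gives

$$
\sum_{s\ge1}\|\rho_s-\hat\rho_s\|_2\le L\int_0^1\big|v^{-1}\mathbb I_{\{v\ge1/e\}}-p(v)\big|\,dv .
$$

By Lemma B.1(5), a suitable $p$ makes this at most an absolute constant times $L/g$. $\square$

**Nonlinear targets.** The window $(x_t,\dots,x_{t-M+1})$ is a linear target with output dimension $Md\le D$. It satisfies $\nu_j\le jM\le\kappa_j$. By Appendix D.2, a plain Transformer approximates it uniformly to any accuracy.

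Extend $f$ continuously to a compact neighborhood of the set of windows, and approximate it there by a two-layer ReLU network. Composing this network with the linear readout gives another two-layer ReLU network. By uniform continuity of the extension, the total error can be made arbitrarily small. $\square$
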